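# Equivalent Cyclic and Inductive Calculi Can Be Non-Elementarily Far Apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voicu and Li proposed a translation of cyclic proofs into inductive ones that assembles its induction hypotheses from the sequents of the given proof. Berardi and Tatsuta later showed that no translation exists in general. We show that a translation may exist and still need hypotheses of non-elementary size. We work with zero, successor, equality, the inductive predicate *nat* and unary ordinary predicates, assuming that successor is injective and nonzero on *nat*. In this setting the two calculi prove the same sequents. In the worst case, translating a cyclic proof of size $n$ takes hypotheses whose size is a tower of twos of height $\Theta(n)$. The lower bound holds for cut-free cyclic proofs with a constant number of inferences and no ordinary predicates.

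## 1. Introduction

The appeal of a cyclic proof is that its induction hypotheses never have to be written down. It is natural to ask how much is saved in this way. The translation of Voicu and Li [17] suggests that little is saved, since its hypotheses are Boolean combinations of formulas already present in the cyclic proof.

The equivalence of the inductive calculus LKID and the cyclic calculus CLKID$^\omega$, asserted in [17], fails in general [2]. The question of cost remains wherever the calculi do agree. For Peano arithmetic, the cost is at most exponential [6].

We determine the cost, measured by the size of hypotheses, for the first inductive definition considered in [17], that of the natural numbers. Write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. For the language with $0,S,=,\mathit{nat}$ and unary ordinary predicates, under the two successor axioms for *nat*, we prove three results.

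- The calculi are equivalent. A cyclic proof of size $n$ yields an inductive proof with hypotheses of size $\mathrm{tow}(O(n))$ (Theorem 1).
- Some cut-free cyclic proofs of size $O(n)$, without ordinary predicates, require hypotheses larger than $\mathrm{tow}(n-2)$ (Theorem 2).
- Some cut-free cyclic proofs of size $O(n)$, containing only universal formulas, require inductive proofs of size $2^{\Omega(n/(d+1))}$ if hypotheses have at most $d$ quantifier blocks (Theorem 3).

The lower bounds apply to every LKID proof of the endsequent, with arbitrary cuts. They therefore constrain every possible translation scheme.

Section 2 reviews earlier work, and Section 3 fixes the calculi and the results we cite. Section 4 proves the three theorems. Section 5 lists what remains open.

## 2. Related Work

The two calculi are due to Brotherston and Simpson [5], who translated LKID into CLKID$^\omega$ and conjectured the converse. Voicu and Li [17] announced a proof of the conjecture. They also suggested that a restriction on cuts would allow hypotheses to be recombined from parts of the endsequent. Cuts cannot be eliminated in general [15]. Our examples show that hypotheses can be enormous even when there are no cuts to eliminate.

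The closest work is that of Berardi and Tatsuta [2]. Their 2-Hydra statement uses $0,S,\mathit{nat}$ and one binary ordinary predicate. It has a cyclic proof, but no LKID proof even from the successor axioms. Theorem 1 shows that unary predicates cannot replace the binary one, and their result shows that Theorem 1 cannot be extended to a binary predicate. Our hard sequents are instances of a variant of their statement. The idea of refuting such a statement along lines that join standard and nonstandard numbers is also theirs.

Equivalence in the presence of arithmetic was proved by Simpson [16] and by Berardi and Tatsuta [3]. Das [6] obtained an exponential bound on proof size for cyclic arithmetic, and showed that cyclic proofs with $\Sigma_k$ formulas need only $\Sigma_{k+1}$ induction. Direct translations were given by Leigh and Wehr [14] and by Grotenhuis and Otten [13]. All these translations have an ordering available in the target system, whereas our language has none. The general speed-up argument of Ehrenfeucht and Mycielski [9] starts from a sentence unprovable in the weaker system, so it does not apply to equivalent calculi. We know of no earlier non-elementary lower bound for the translation in a setting where the calculi agree.

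We borrow several techniques. Proving independence from induction through bounded-depth circuits goes back to Ajtai [1]. Hiding a modular sum in a connectivity problem is in the spirit of Furst, Saxe and Sipser [11]. The short formulas that compare trees follow Frick and Grohe [10] and Dawar, Grohe, Kreutzer and Schweikardt [7]. Lemma 1 is a standard locality argument, included for its bounds.

## 3. Preliminaries

### 3.1 First-order logic with the predicate *nat*

Our language has equality, a constant $0$, a unary function symbol $S$, unary ordinary predicates, and one inductive predicate with the productions
$$\frac{}{\mathit{nat}\,0}\qquad\frac{\mathit{nat}\,x}{\mathit{nat}\,Sx}.$$
The set $\mathrm{Ax}$ consists of the successor axioms of [2]:
$$\forall x\,(\mathit{nat}\,x\to Sx\ne0),\qquad \forall x\forall y\,(\mathit{nat}\,x\wedge \mathit{nat}\,y\wedge Sx=Sy\to x=y).$$

The *size* of a formula or proof is its number of symbols, each variable or predicate counting as one. A formula *has $d$ blocks* if the usual prenex operations can turn it into a formula with at most $d$ blocks of like quantifiers. Logarithms are binary.

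A *structure* $M$ is a first-order structure in which the interpretation $N$ of *nat* contains $0$ and is closed under $S$. We do not require $N$ to be the least such set.

### 3.2 The inductive calculus LKID

LKID extends the classical sequent calculus with equality, cut and substitution. It has right rules for the two productions, and the rule
$$\frac{\Gamma\vdash F(0),\Delta\qquad\Gamma,F(x)\vdash F(Sx),\Delta\qquad\Gamma,F(t)\vdash\Delta}{\Gamma,\mathit{nat}\,t\vdash\Delta}$$
with $x$ fresh. The *hypothesis* $F$ may have other free variables, called parameters. Let $\mathrm{Ind}(F)$ be the universal closure of
$$F(0)\wedge\forall x\,(F(x)\to F(Sx))\to\forall x\,(\mathit{nat}\,x\to F(x)).$$
The rule with hypothesis $F$ derives $\mathrm{Ind}(F)$, and is sound in its models. First-order completeness therefore gives the following.

**(C)** A sequent has an LKID proof with hypotheses from a set $\mathcal F$ if and only if it is true in every structure satisfying $\mathrm{Ind}(F)$ for all $F\in\mathcal F$.

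### 3.3 The cyclic calculus CLKID$^\omega$

We follow [5]. Cedents are sets, so a principal formula may be retained. The induction rule is replaced by the case-split rule
$$\frac{\Gamma,t=0\vdash\Delta\qquad\Gamma,t=Sx,\mathit{nat}\,x\vdash\Delta}{\Gamma,\mathit{nat}\,t\vdash\Delta}\qquad(x\text{ fresh}).$$

A *trace pair* links an antecedent *nat*-atom in the conclusion of an inference to a corresponding atom in a premise, allowing for substitution and equality rewriting. The case-split rule has the additional, *progressing* pair $(\mathit{nat}\,t,\mathit{nat}\,x)$. A cyclic proof is a finite derivation whose open leaves, called *buds*, are identified with inner nodes carrying the same sequent. Every infinite path must have a tail along which some trace progresses infinitely often.

We need the usual local soundness property.

**(L)** Suppose that every nonzero element of $N$ has a predecessor in $N$. If a valuation falsifies the conclusion of an inference, then some valuation falsifies a premise, as follows. For each trace pair $(\mathit{nat}\,t,\mathit{nat}\,t')$, the old value of $t$ equals the new value of $t'$ if the pair does not progress, and its successor if the pair progresses.

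For substitution, compose the valuation with the substitution. For a case split on a nonzero value, assign a predecessor to $x$. The other inferences change the valuation at most on an eigenvariable.

**Example 1 (A two-headed Hydra).** For a formula $p(x,y)$ with no other free variables, let $H$ consist of $\mathrm{Ax}$ and
$$\begin{aligned}
H_1:\ &p(0,0),\\
H_2:\ &\forall x\,(\mathit{nat}\,x\wedge p(x,x)\to p(Sx,0)\wedge p(0,Sx)),\\
H_3:\ &\forall x\forall y\,(\mathit{nat}\,x\wedge\mathit{nat}\,y\wedge p(x,Sy)\wedge p(Sx,y)\to p(Sx,Sy)).
\end{aligned}$$
Let $\mathrm{Hyd}(p)$ be the sequent $H,\mathit{nat}\,x,\mathit{nat}\,y\vdash p(x,y)$.

To prove it cyclically, split on both atoms, retaining them, and rewrite with the resulting equations. The goal $p(0,0)$ is $H_1$. Left rules for $H_2$ and $H_3$, followed by weakening and substitution, reduce the other goals to four buds identical to the root. In the table, $\Rightarrow$ marks a progressing trace.

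| Goal | Reduced to | Traces from root to bud |
|---|---|---|
| $p(Sx',0)$ | $p(x',x')$ | $x\Rightarrow x,\ x\Rightarrow y$ |
| $p(0,Sy')$ | $p(y',y')$ | $y\Rightarrow x,\ y\Rightarrow y$ |
| $p(Sx',Sy')$ | $p(x',Sy')$ | $x\Rightarrow x,\ y\to y$ |
| $p(Sx',Sy')$ | $p(Sx',y')$ | $x\to x,\ y\Rightarrow y$ |

Both atoms of each bud are reached by a listed trace. By König's lemma, every infinite path has an infinite trace composed of listed ones. If the first two buds are visited infinitely often in total, this trace progresses infinitely often. Otherwise only the last two buds are eventually visited, and the trace that stays at $x$ or the one that stays at $y$ progresses infinitely often.

Thus $\mathrm{Hyd}(p)$ has a cut-free cyclic proof with a constant number of inferences, of size linear in the size of $p$.

### 3.4 Locality and circuits

We often view a structure relationally, replacing $S$ by its graph and $0$ by a unary predicate. *Rank* means quantifier rank in this signature, and $\bar a\equiv_q\bar b$ means that two tuples have the same rank-$q$ type. Distance is measured in the undirected graph of $S$. We use three published results.

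**(G)** (Gaifman [12]) If two tuples in one structure have isomorphic neighbourhoods of radius $7^q$, by an isomorphism matching the tuples, then they have the same rank-$q$ type.

**(H)** (Hanf; see [8]) Consider two possibly infinite structures of a finite relational signature, whose balls of radius $3^h$ have fewer than $e$ elements. Suppose each isomorphism type of centred ball of that radius occurs equally often in both, or more than $he$ times in both. Then they satisfy the same sentences of rank $h$.

**(B)** (Boppana [4]) An unbounded fan-in AND/OR circuit over literals, of depth $d+1$ and size $s$, has average sensitivity at most $(C\log s)^d$, for an absolute constant $C$. Average sensitivity is the expected number of bits of a uniformly random input whose flip changes the output.

## 4. The Cost of Translating CLKID$^\omega$ into LKID

### 4.1 Existence of a translation

We shall prove that a given cyclic proof is sound in every model of $\mathrm{Ax}$ with enough induction. In such a model, a trace might descend forever through nonstandard numbers. We prevent this by moving it to an indistinguishable position that is closer to $0$ in a suitable sense.

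**Lemma 1.** *In any structure, suppose that $\bar a\equiv_q\bar b$, that $\mathrm{dist}(\bar a,\bar b)>2^{q+1}$, and that $\mathrm{dist}(\bar c,\bar a\bar b)>2^q$. Then $\bar a\bar b\bar c\equiv_q\bar b\bar a\bar c$.*

*Proof.* We use induction on $q$. For $q=0$, no atomic relation joins two of the three tuples.

Let $q>0$. By symmetry it suffices to match an element $u$ added on the left. If $\mathrm{dist}(u,\bar a)\le2^{q-1}$, choose $u'$ with $\bar au\equiv_{q-1}\bar bu'$. This distance bound is expressible in rank $q-1$, so $\mathrm{dist}(u',\bar b)\le2^{q-1}$. The induction hypothesis applies to $\bar au,\bar bu',\bar c$, and shows that $u'$ matches $u$. The case $\mathrm{dist}(u,\bar b)\le2^{q-1}$ is symmetric. Otherwise the induction hypothesis applies to $\bar a,\bar b,\bar cu$, and $u$ matches itself. ∎

Fix a cyclic proof $\mathcal D$ of size $n$, and discard the ordinary predicates that do not occur in it. Call a quantity *bounded* if it is at most $\mathrm{tow}(O(n))$, with an absolute implicit constant. Let $M$ satisfy $\mathrm{Ax}$ and $\mathrm{Ind}(F)$ for all $F$ of size at most $\mathrm{tow}(cn)$. Here $c$ is large enough for the finitely many implicit constants below, none of which depends on $c$.

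By induction in $M$, every nonzero element of $N$ has a predecessor in $N$, which is unique by $\mathrm{Ax}$. So $N$ consists of an $\omega$-chain starting at $0$, some $\mathbb Z$-chains and some cycles. We picture $S$ as moving to the right.

A cycle $y_1,\dots,y_\ell$ refutes induction for $\mathit{nat}\,x\wedge\bigwedge_i x\ne y_i$. Hence all cycles are longer than each bounded quantity used below. Also, a simple path that leaves $N$ must keep following $S$ backwards, so it cannot return to $N$. Distances between elements of $N$ can therefore be measured inside $N$.

For a node $v$ of $\mathcal D$, list its antecedent *nat*-atoms as $\mathit{nat}\,t_1,\dots,\mathit{nat}\,t_k$, where $0\le k\le n$. Let $B_v\subseteq N^k$ be the set of values of $(t_1,\dots,t_k)$ under valuations that falsify the sequent at $v$. All these sets are definable without parameters in some rank $q=O(n)$. Put $\rho=2^{q+1}$.

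**Definition 1 (Colours, patterns, clusters).** Choose $q'=O(n)$ so that the rank-$q'$ type of $x$ determines the rank-$q$ type of every tuple $(S^{e_1}x,\dots,S^{e_k}x)$ with $k\le n$ and $0\le e_i\le n\rho$. This is possible because $y=S^ex$ is expressible in rank $O(\log(e+1))$.

The *colour* of $x\in N$ is its rank-$q'$ type, with one exception. If a type has at most $3n(4n\rho+1)$ realizations in $N$, each of them receives a private colour.

The *pattern* of a tuple $\bar a$ records the colours of its entries and which equations $S^ea_i=a_j$, with $0\le e\le\rho$, hold. Its *clusters* are the connected components of its entries under the relation "distance at most $\rho$".

The number of colours is bounded. Each colour is defined by a formula of bounded size, using either a Hintikka formula or an equation with a parameter.

**Lemma 2.** *Tuples in $N$ of length at most $n$ with the same pattern have the same rank-$q$ type in $M$.*

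*Proof.* Corresponding clusters of two such tuples have the forms $(S^{e_i}x)_i$ and $(S^{e_i}y)_i$, where $0\le e_i\le n\rho$ and $x,y$ have the same colour. If that colour is private, the two clusters coincide.

For each remaining pair of clusters in turn, choose $x'$ of that colour at distance greater than $2n\rho$ from both tuples and from the clusters chosen so far. At most $3n(4n\rho+1)$ elements are excluded, so $x'$ exists. The new cluster $(S^{e_i}x')_i$ has the same rank-$q$ type as the two given ones. It lies at distance greater than $\rho$ from all the elements just mentioned.

By Lemma 1, we can replace the clusters of either tuple by the new ones, one at a time, without changing its rank-$q$ type. Both tuples end up as the same tuple. ∎

Let $K$ be the coloured successor graph on $N$. By Lemma 2, membership in $B_v$ is given by a set of patterns. We use the same set of patterns to interpret $B_v$ in other coloured graphs. By (L), $K$ satisfies the following sentence for every node $v$.

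> $(\dagger_v)$ For every $\bar a\in B_v$ there are a premise $v'$ of $v$ and $\bar b\in B_{v'}$ such that $a_i=b_j$ for each non-progressing trace pair $(i,j)$, and $a_i=Sb_j$ for each progressing one.

These sentences, and the sentences $B_v\ne\emptyset$, have rank at most $h=2n+\rho$ in the signature of $K$.

Put $R=3^h\ge n\rho$. The *window* of an element is the word of colours at offsets $-R,\dots,R$ from it. A blank stands for each position before the start of the $\omega$-chain. Since cycles are long, windows correspond to isomorphism types of balls of radius $R$.

**Lemma 3.** *There is a coloured graph $K'$, consisting of one $\omega$-chain and some $\mathbb Z$-chains, and an assignment of natural numbers called levels to its chains, such that:*

*(a) $K'$ and $K$ satisfy the same sentences of rank $h$;*

*(b) every $\mathbb Z$-chain has, arbitrarily far to the left, elements whose window occurs infinitely often in the union of the chains of lower level.*

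*Proof.* Let $W$ be the number of words of length $2R+1$ over the colours and the blank, and put $\lambda=W(2W+3)$. Consider the numbers $t=h(2R+2)\lambda^j$ with $0\le j\le W$. The $W+1$ intervals $(t,\lambda t]$ are disjoint. So we can choose $t$ such that each window occurs in $K$ either at most $t$ times or more than $\lambda t$ times. Call the window, and the elements that carry it, *rare* or *common* accordingly. All these numbers are bounded. Windows containing blanks are rare.

*Blocks.* Mark every element within distance $W+1$ of a rare element. At most $\lambda t$ elements are marked. Hence every common window has an unmarked occurrence, and no cycle is entirely marked.

A *block* is a maximal interval of marked elements. One block starts at $0$. Every block ends with $W+1$ common elements, and every block not containing $0$ also begins with $W+1$ common elements. In the latter case a rare element separates the two ends.

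*Construction of $K'$.* Write $\tau\to\tau'$ if deleting the first letter of $\tau$ and the last letter of $\tau'$ gives the same word. A bi-infinite walk of windows without blanks is the window sequence of a coloured $\mathbb Z$-chain. Likewise, an infinite walk of windows of $K$ starting at the window of $0$ describes an $\omega$-chain.

For a block $\beta$, take its sequence of windows. Some window $f_\beta$ occurs twice among the last $W+1$. Discard the part after the second occurrence, and repeat the loop between the two occurrences forever. If $0\notin\beta$, do the same towards the left, using a window $e_\beta$ repeated among the first $W+1$. Call the resulting chain $C_\beta$.

Let $K'$ consist of the chains $C_\beta$, together with infinitely many copies of the chain of each bi-infinite walk of common windows.

Every common window lies on such a walk. Indeed, an unmarked occurrence has $W+1$ common elements on either side, which supply a loop on either side. So common windows occur infinitely often in $K'$. Rare windows occur exactly as often as in $K$. Now (H) gives (a).

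*Levels.* Let $U_0$ contain just the $\omega$-chain of $K'$. Let $T_j$ be the set of windows that occur infinitely often in the union of the chains in $U_j$. Obtain $U_{j+1}$ from $U_j$ by adding every $\mathbb Z$-chain on which a window from $T_j$ occurs arbitrarily far to the left. There are finitely many windows, so these sequences stabilize, say at $U$ and $T$. Give a chain in $U$ the least level $j$ for which it lies in $U_j$. For (b), it remains to show that $U$ contains every chain.

All windows in $T$ are common. We claim that
$$\tau\in T,\quad\tau\to\tau',\quad\tau'\text{ common}\quad\Longrightarrow\quad\tau'\in T.\tag{1}$$
By the pigeonhole principle, every window in $T$ has a $\to$-predecessor in $T$. So there is a left-infinite walk in $T$ ending at $\tau$. Continue it through $\tau'$ to a bi-infinite walk of common windows. All copies of its chain belong to $U$, and hence $\tau'\in T$.

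We now return to $M$. Let $X\subseteq N$ consist of the blocks $\beta$ with $C_\beta\in U$, and of the unmarked elements whose window is in $T$. A formula of bounded size defines $X$, using the marked elements and the privately coloured elements as parameters. Clearly $0\in X$. To see that $X$ is closed under $S$, take $x\in X$.

- If $x$ and $Sx$ are both marked, they lie in the same block.
- If both are unmarked, apply (1).
- If $x$ ends a block $\beta$, then $f_\beta\in T$. A walk of common windows leads from $f_\beta$ to the window of $Sx$, so $Sx\in X$ by (1).
- If $Sx$ begins a block $\beta$, a walk of common windows leads from the window of $x$ to $e_\beta$. So $e_\beta\in T$ by (1), and $C_\beta\in U$.

Induction in $M$ gives $X=N$. Thus every $C_\beta$ is in $U$. Every common window has an unmarked occurrence, so it is in $T$. Hence the remaining chains are in $U$ as well. ∎

**Example 2.** Consider the three chains $aaa\cdots$, $\ \cdots aaabbb\cdots$ and $\cdots aaaccc\cdots$. They satisfy (b) with levels $0,1,1$. No single $\omega$-chain has the same theory, since the colours $b$ and $c$ are disjoint, nonempty and closed under successor. Thus (b) asks for less than equivalence to a standard model. It is still enough for infinite descent.

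**Theorem 1.** *There is a constant $c$ with the following property. If a sequent $\mathrm{Ax},\Gamma\vdash\Delta$ in the language of Section 3.1 has a cyclic proof of size $n$, then it has an LKID proof whose hypotheses have size at most $\mathrm{tow}(cn)$. In particular, the two calculi prove the same sequents of this form.*

*Proof.* Suppose that there is no such LKID proof. By (C), the sequent is false in a structure $M$ as above. By Lemma 3(a), $K'$ satisfies every $(\dagger_v)$, and $B_v$ is nonempty in $K'$ when $v$ is the root.

Call an element of $K'$ a *barrier* if it starts the $\omega$-chain, or if it lies on a $\mathbb Z$-chain and its window occurs infinitely often at lower levels. By Lemma 3(b), every element has a barrier at or to the left of it. Its *weight* is the pair consisting of its level and its distance to the nearest such barrier. Weights are well-ordered lexicographically.

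Let $\bar a\in B_v$, and suppose that some $a_i$ is a barrier on a $\mathbb Z$-chain. Choose an occurrence of its window at a lower level, at distance greater than $2n\rho$ from all entries of $\bar a$. Translate the whole cluster of $a_i$ to that occurrence. The cluster lies within distance $n\rho\le R$ of $a_i$, so the pattern is unchanged and the tuple remains in $B_v$. No entry gains weight, and the sum of the levels drops. After finitely many such moves, no entry is a barrier on a $\mathbb Z$-chain.

Now apply $(\dagger_v)$ to obtain $v'$ and $\bar b$. A non-progressing pair preserves weight. For a progressing pair we have $a_i=Sb_j$. Then $a_i$ does not start the $\omega$-chain, so it is not a barrier, and $b_j$ has smaller weight.

Repeating these two steps from the root produces an infinite path of $\mathcal D$. Along every trace on it, the weights never increase, and they decrease at each progress point. This contradicts the trace condition.

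The converse translation is that of [5]. ∎

### 4.2 Structures in which induction fails invisibly

We next build structures that falsify an instance of Example 1. In each of them $N$ contains two cycles, so induction fails. We arrange that any formula witnessing the failure must compute a sum modulo 3.

Fix $r\ge2$, and put $D=2r+1$, $L=4D^2$ and $\kappa=2D^2$. The *grid* consists of the distinct positions $\kappa+uD+w\in\mathbb Z_L$ with $|u|,|w|\le r$. It is an interval of length $D^2$ centred at $\kappa$, and it is disjoint from the interval $[-2D-2,D]$ modulo $L$.

For $z\in\{0,1\}^r$, define $g_z:\mathbb Z_L\to\mathbb Z_3$ to be zero off the grid, and on the grid put
$$g_z(\kappa+uD+w)=(-1)^u\sum_{\max(|u|,|w|)<k\le r}z_k.$$
Thus $g_z(0)=0$ and $g_z(\kappa)=\sum_kz_k$.

For fixed $i$, each of
$$g_z(i+1)-g_z(i),\qquad g_z(i+D)+g_z(i),\qquad g_z(i+D+1)+g_z(i)\tag{2}$$
depends on at most one bit of $z$. Indeed, both terms vanish unless one of the two positions is a grid point with $\max(|u|,|w|)<r$. In that case both are grid points, and their coordinates $(u,w)$ differ by $(0,1)$, $(1,0)$ or $(1,1)$, respectively. The two sums then cancel up to at most one term.

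**Definition 2 (Sheets, band, ramp).** Let $V=\mathbb Z_L\times\mathbb Z_3$. The element $(i,a)$ has *position* $i$ and lies on *sheet* $a-g_z(i)$. Let $N$ consist of $V$ and a further $\omega$-chain, the *tail*.

Interpret $0$ as $(0,0)$. On $V$, let $S$ advance the position by one while keeping the sheet, except that $S(L-1,0)$ is the first element of the tail. So sheet $0$ followed by the tail is an $\omega$-chain, and sheets $1$ and $2$ are cycles.

For $v,v'\in V$ with positions $i,j$ and sheets $\sigma,\sigma'$, put $(v,v')\in E_z$ in the following two cases.

- *Band:* $j-i\in\{D,D+1\}$ and $\sigma+\sigma'\ne0$.
- *Ramp:* $j\in\{D-1,\,D,\,-D-1,\,-D-2\}$, $\ j-i\in\{0,\dots,D-1\}$, and $\sigma=\sigma'\ne0$.

Ramp positions lie off the grid. By (2), each statement $Sv=v'$ or $(v,v')\in E_z$ therefore depends on at most one bit of $z$. For fixed $v$, the set $\{v':(v,v')\in E_z\}$ has between four and eight elements, and depends on at most two bits.

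**Lemma 4.** *Let $M$ be a structure in which $N$, $0$ and the restriction of $S$ to $N$ are as in Definition 2. If $\psi(x,y)$ defines $E_z$ on $N\times N$, then $\mathrm{Hyd}(\neg\psi)$ is false in $M$.*

*Proof.* The axioms $\mathrm{Ax}$ hold, and $E_z$ is nonempty. So it suffices to check $H_1$, $H_2$ and $H_3$. The first is immediate.

For $H_2$, suppose that $(0,Sx)$ or $(Sx,0)$ is in $E_z$. This is a band pair. So $Sx$ lies on a nonzero sheet, at position $D$, $D+1$, $-D$ or $-D-1$. Hence $(x,x)$ is a ramp pair.

For $H_3$, suppose that $x,y\in N$ and $(Sx,Sy)\in E_z$, with offset $j-i=e$.

- If $e=D+1$, then $(Sx,y)$ is a band pair.
- If $e=D$, then $(x,Sy)$ is a band pair.
- If $e=D-1$, then $(x,Sy)$ is a band pair, since $\sigma+\sigma\ne0$ for $\sigma\ne0$.
- If $e<D-1$, then $(x,Sy)$ is a ramp pair. ∎

To make $E_z$ definable we shall attach labels to the elements of $V$. A hypothesis can compute with these labels, so locality alone is not enough for a lower bound. The next definition isolates what we need from them.

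**Definition 3 (Admissible family).** A family of structures $(M_z)_{z\in\{0,1\}^r}$, with at most $r$ ordinary predicates, is *admissible* if:

- $N$, $0$ and $S$ on $N$ are as in Definition 2;
- the universe is the disjoint union of the tail and a set $A\supseteq V$, independent of $z$, with $|A|\le r^9$;
- $S$ maps $A\setminus V$ into $A$, and no ordinary predicate holds on the tail;
- each relational atomic statement about fixed elements depends on at most two bits of $z$.

**Lemma 5.** *There is a constant $C$ with the following property. Let $(M_z)$ be admissible, and suppose that a sequent is false in every $M_z$. If the sequent has an LKID proof whose hypotheses have size at most $m$ and have $d$ blocks, then*
$$r\le(m+\log r)^{C(d+1)}.$$

*Proof.* Interpret any further predicates in the proof as empty, and replace their atoms in the hypotheses by $0\ne0$. This changes $m$ by at most a constant factor. By (C), each $M_z$ falsifies $\mathrm{Ind}(F)$ for some hypothesis $F$.

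For a hypothesis $F(x)$ with parameters $\bar y$, let $G_F$ be the statement
$$\exists\bar y\,\Big[F(0)\wedge\forall x\,(F(x)\to F(Sx))\wedge\exists x\,(\mathit{nat}\,x\wedge\neg F(x))\wedge\bigwedge_{a\in\mathbb Z_3}\big(F((0,a))\leftrightarrow F((\kappa,a))\big)\Big].$$
It mentions six fixed elements of $V$. We claim that
$$M_z\models G_F\text{ for some hypothesis }F\quad\Longleftrightarrow\quad\sum_kz_k\equiv0\pmod3.\tag{3}$$

For every $z$, some $F$ and $\bar y$ satisfy the first three conjuncts. Consider any such choice. The set it defines contains sheet $0$ and the tail. It contains all or none of each cycle, and it omits at least one cycle. So the sheets it contains form a nonempty proper subset $Y$ of $\mathbb Z_3$. The last conjunct says that $Y=Y+g_z(\kappa)$, which holds exactly when $g_z(\kappa)=0$. This proves (3).

We now compute the left side of (3) by a circuit in $z$. Put $G_F$ in prenex form, and remove function symbols using one further innermost block. The result has size $O(m)$, has $k=O(m)$ quantifiers, and has $d+O(1)$ blocks.

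Its $j$-th quantifier may be restricted to $A$ and the first $j\cdot7^{k+1}$ elements of the tail. To see this, suppose that the earlier variables have values in their restricted ranges. Every tail element from number $j\cdot7^{k+1}$ onwards is at distance at least $7^{k+1}$ from these values and from $A$. By (G), all these elements give the remaining formula the same truth value.

Replace each quantifier block by AND or OR gates over these finite ranges. For fixed values of all variables, the matrix depends on $O(m)$ bits of $z$. It therefore has a disjunctive normal form of size $2^{O(m)}$. Finally, take the OR over all hypotheses. Up to renaming of variables there are at most $(m+r)^{O(m)}$ of them, however long the proof is.

The resulting circuit has depth $d+O(1)$ and size
$$(m+r)^{O(m)}\,\big(r^9+k7^{k+1}\big)^k\,2^{O(m)}=2^{O(m(m+\log r))}.$$

Flipping a bit changes the right side of (3) unless the other bits sum to $1$ modulo 3. That event has probability at most $1/2$, as one sees by conditioning on all but one of the other bits. So the average sensitivity is at least $r/2$. By (B),
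$$r/2\le\big(O(m(m+\log r))\big)^{d+O(1)}.$$
Since $m+\log r\ge2$, the constants can be absorbed into the exponent. ∎

### 4.3 The lower bounds

Without ordinary predicates, the labels must be made from $S$ itself. Let $\mathcal H_0=\{\emptyset\}$, and let $\mathcal H_{n+1}$ be the power set of $\mathcal H_n$. Then $|\mathcal H_n|=\mathrm{tow}(n)$.

The *tree* of a set consists of a root with one child subtree for each member, namely the tree of that member. We let $S$ map children to their parents. A set in $\mathcal H_n$ has a tree with at most $\mathrm{tow}(n)^2$ nodes. This follows by induction from $1+t^3\le4^t$ for positive integers $t$.

Let $\mathit{eq}_0(x,y)$ be $x=x$, and let $\mathit{eq}_{n+1}(x,y)$ be
$$\forall u\,\Big(Su=x\vee Su=y\ \to\ \exists w\,\big((Su=x\to Sw=y)\wedge(Su=y\to Sw=x)\wedge\mathit{eq}_n(u,w)\big)\Big).$$
This says that every child of either root is matched by a child of the other. By induction, $\mathit{eq}_n$ holds of the roots of two trees of sets in $\mathcal H_n$ exactly when the sets are equal. The recursion has a single recursive occurrence, so $\mathit{eq}_n$ has size $O(n)$.

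Finally, let $\psi_n(x,y)$ be
$$\begin{aligned}\exists u,u',w\,\big(&SSu=x\wedge\neg\mathit{nat}\,Su\wedge Su'=Su\wedge u'\ne u\\ &\wedge\ SSw=y\wedge\neg\mathit{nat}\,Sw\wedge\forall w'\,(Sw'=Sw\to w'=w)\wedge\mathit{eq}_n(u,w)\big).\end{aligned}$$

**Theorem 2.** *The sequent $\mathrm{Hyd}(\neg\psi_n)$ uses only $0,S,=$ and nat. It has a cut-free cyclic proof of size $O(n)$ with a constant number of inferences, and it is provable in LKID. For all large $n$, every LKID proof of it has a hypothesis of size greater than $\mathrm{tow}(n-2)$.*

*Proof.* The cyclic proof is that of Example 1, and Theorem 1 supplies an LKID proof.

Let $r$ be the largest number with $|V|=12(2r+1)^2\le\mathrm{tow}(n)$. Give the elements of $V$ distinct names in $\mathcal H_n$, independently of $z$. Obtain $M_z$ from Definition 2 by adding the following elements, all outside $N$.

- For each $v\in V$, add an element $t_v$ with $St_v=v$. Its only child is the root of a fresh copy of the tree of the name of $v$.
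- For each $(v,v')\in V^2$, add an element $t_{v,v'}$. Give it two children, the roots of two fresh copies of the tree of the name of $v'$. Put $St_{v,v'}=v$ if $(v,v')\in E_z$, and $St_{v,v'}=t_{v,v'}$ otherwise.

The finite part has $O(|V|^2\,\mathrm{tow}(n)^2)=O(r^8)$ elements. Each atomic statement depends on at most one bit of $z$. So the family is admissible for large $n$.

Let $x,y\in N$. The conditions on $u,u'$ in $\psi_n$ select a child $u$ of some $t_{x,v'}$ with $(x,v')\in E_z$. The conditions on $w$ select the child of $t_y$. Then $\mathit{eq}_n(u,w)$ says that $v'=y$. Hence $\psi_n$ defines $E_z$ on $N\times N$. By Lemma 4, the sequent is false in every $M_z$.

Suppose that it had an LKID proof with hypotheses of size at most $m=\mathrm{tow}(n-2)$. By the choice of $r$,
$$\log r=\tfrac12\,\mathrm{tow}(n-1)-O(1)=2^{m-1}-O(1).$$
Lemma 5 with $d=m$ gives
$$\log r\le C(m+1)\log(m+\log r)=O(m^2).$$
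These estimates are incompatible for large $n$. ∎

Thus the height of the tower in Theorem 1 is optimal up to a constant factor. The lower bound also holds if equality is defined inductively, as [17] suggests, because the induction rule for the production $x=x$ is sound in every $M_z$.

The trees lie outside $N$, where $\mathrm{Ax}$ does not make $S$ injective. With unary predicates we can do without them, and we obtain a lower bound for sequents of very low logical complexity. Take predicates $Q$ and $P_{j,b}$, for $0\le j\le8$ and $1\le b\le n$, and put
$$\chi_n(x,y)\ =\ Qx\wedge Qy\wedge\bigvee_{j=1}^{8}\bigwedge_{b=1}^{n}\,(P_{j,b}\,x\leftrightarrow P_{0,b}\,y).$$

**Theorem 3.** *The sequent $\mathrm{Hyd}(\neg\chi_n)$ has a cut-free cyclic proof of size $O(n)$ containing only universal formulas, and it is provable in LKID. There is $\varepsilon>0$ such that, for all large $n$ and all $d$, every LKID proof of it whose hypotheses have $d$ blocks has size at least $2^{\varepsilon n/(d+1)}$. This remains true if $\forall x\,\mathit{nat}\,x$ is added to the antecedent.*

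*Proof.* The first assertions again follow from Example 1 and Theorem 1.

Let $r$ be the largest number with $|V|\le2^n$, so that $\log r=n/2-O(1)$. Name the elements of $V$ by distinct $n$-bit strings, independently of $z$. Let $M_z$ have universe $N$, and let $Q$ define $V$.

At $v\in V$, let the predicates $P_{0,b}$ spell the name of $v$. For $j=1,\dots,8$, let the predicates $P_{j,b}$ spell the names of the elements $v'$ with $(v,v')\in E_z$, in increasing order, repeating the last name if necessary. These names depend on at most two bits of $z$, so the family is admissible for large $n$.

The formula $\chi_n$ defines $E_z$. By Lemma 4, the sequent is false in every $M_z$, with or without $\forall x\,\mathit{nat}\,x$. An LKID proof of size $s$ has $s\ge n$, and its hypotheses have size at most $s$. Lemma 5 gives $2^{n/2-O(1)}\le(2s)^{C(d+1)}$, which implies the bound. ∎

In particular, polynomial-size inductive proofs of these sequents need $\Omega(n/\log n)$ quantifier blocks in their hypotheses. Hypotheses built as in [17] from the formulas of the cyclic proof have a constant number of blocks, even after universal closure. Any proof restricted to such hypotheses has exponential size.

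## 5. Further Work

Theorem 1 bounds the hypotheses, but obtains the rest of the inductive proof from the completeness theorem. We have not proved a bound of $\mathrm{tow}(O(n))$ on total proof size, nor an upper bound matching Theorem 3.

The successor axioms are used to decompose $N$ into chains and cycles. Without them, $N$ may branch backwards, and we do not know whether the equivalence survives. The lower bounds do not depend on this, since removing $\mathrm{Ax}$ leaves the sequents false in every $M_z$.

Finally, our structures contain cycles of numbers, which an ordering would exclude. The method therefore does not decide whether the exponential translation for arithmetic in [6] is optimal.
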